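\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}

\title{On Regularized Deep Matrix Factorization with Skip Connections: Representation Cost and Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In deep matrix factorization, weight decay acts on the product of the factors as a Schatten penalty. It collapses the product to zero at a threshold determined by the depth and the largest singular value of the target. We ask how much of this depends on the factors being arranged in a chain, and place a trainable matrix on each edge of an arbitrary directed acyclic graph. We prove that the least squared weight norm that produces a matrix $M$ is within a factor of $30$ of $\sum_i\min_{k\in\Lambda}k\,\sigma_i(M)^{2/k}$, where $\Lambda$ is the set of lengths of the input--output paths. The constant is the same for all graphs, widths, and matrices. Consequently, \emph{no wiring withstands more than a constant multiple of the weight decay that its best single path withstands}. We determine the optimal multiple in two cases. It is $1/\ln2$ over all graphs when the target has spectral norm at most one, and it is $e$ over all targets when the path lengths are consecutive. Finally, the matrix problem no longer reduces exactly to the scalar one: on a graph with $27$ vertices, the $4\times4$ identity survives a weight decay at which each of its rank-one components collapses.
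\end{abstract}
\textbf{Keywords:} weight decay, deep matrix factorization, skip connections, representation cost, Schatten quasi-norm, collapse threshold

\section{Introduction}

Weight decay is one of the oldest ways to regularize a neural network \citep{krogh}. It penalizes parameters, so its effect on the learned function depends on the architecture. For a product of $L$ matrices, this effect is known exactly. The least squared weight norm that produces $M$, called the \emph{representation cost}, is $L\sum_i\sigma_i(M)^{2/L}$.

\citet{kamber} combined this formula with von Neumann's trace inequality to split regularized deep matrix factorization into one scalar problem for each singular value of the target. They obtained generic uniqueness of the end-to-end minimizer, together with an explicit regularization level above which it is zero. Only the largest singular value enters this \emph{collapse threshold}.

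Many architectures are not chains. In DenseNets \citep{huang} and U-Nets \citep{unet}, a layer reads several earlier layers through trainable weights. The end-to-end matrix of the corresponding linear network is a sum of products, one for each path. There may be exponentially many paths, and each weight is paid for once however many paths use it. One might therefore expect a good wiring to evade weight decay almost entirely. This leads to our question: \emph{by how much can rewiring the factors lower the representation cost and delay the collapse, and does the scalar problem still determine the answer?}

Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:discussion} describes the origins of the method and the remaining questions, and Section~\ref{sec:conclusion} concludes.

\subsection{Contributions}

\begin{itemize}
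\item On every graph, sending each singular value along its own cheapest path is optimal up to a factor of $30$ (Theorem~\ref{thm:cost}). Up to this factor, the induced regularizer depends on the graph only through its set of path lengths.
\item For targets of spectral norm at most one, the collapse threshold exceeds that of the shortest path by a factor of at most $1/\ln2$. For arbitrary targets and consecutive path lengths, it exceeds that of the best path by a factor of at most $e$. Both constants are optimal (Theorem~\ref{thm:collapse}).
\item There is a graph whose representation cost is not a sum over singular values, and whose collapse threshold is not a function of the largest singular value (Theorem~\ref{thm:square}).
\end{itemize}
The main tool is an inequality for products of singular values that holds on every graph (Lemma~\ref{lem:det}).

\subsection{Related Work}

\paragraph{Landscapes and Collapse}
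\citet{ziyin} solved a deep linear model with weight decay and showed that zero can be a bad local minimum. \citet{chen} classified all critical points of regularized deep matrix factorization, and \citet{ladewig} studied the transitions that occur as the regularization varies. These works, like that of \citet{kamber}, concern chains.

\paragraph{Representation Costs}
See \citet{ongie} for a general account. The closest earlier results concern particular networks with fixed identity skips. \citet{dai} analyzed certain linear residual networks, whose cost passes from that of a shallow component to that of a deep one as the scale grows. \citet{boix} computed the cost exactly for two families of linear residual networks and found it to be a sum over singular values in both. Our skip connections are trainable, and we treat all graphs at once. We know of no earlier two-sided estimate of the cost or of the threshold that is uniform over graphs.

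\section{Notation, Preliminaries, and Problem Setup}\label{sec:setup}

We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, and sums over singular values run over the nonzero ones. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\preceq$ for the positive semidefinite order, and $x_+=\max\{x,0\}$. We use the following known facts. For (F1), see \citet[Appendix~A]{kamber}. For the others, see \citet{bhatia} and \citet{horn}.

\begin{itemize}
\item[(F1)] $L\sum_i\sigma_i(W_L\cdots W_1)^{2/L}\le\sum_j\|W_j\|_F^2$.
\item[(F2)] (von Neumann; Horn) $\langle A,B\rangle\le\sum_i\sigma_i(A)\sigma_i(B)$, and $\prod_{i\le r}\sigma_i(AB)\le\prod_{i\le r}\sigma_i(A)\sigma_i(B)$ for every $r$.
\item[(F3)] (Tomi\'c--Weyl) If $x_1\ge\dots\ge x_n$ and $\sum_{i\le r}x_i\le\sum_{i\le r}z_i$ for all $r\le n$, then $\sum_if(x_i)\le\sum_if(z_i)$ for every convex nondecreasing $f$.
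\item[(F4)] (Rotfel'd) If $f$ is concave and nondecreasing on $[0,\infty)$ with $f(0)=0$, then $M\mapsto\sum_if(\sigma_i(M))$ is subadditive.
\item[(F5)] (Fischer) If a square matrix $X$ has block rows $X_j$, then $(\det X)^2\le\prod_j\det(X_jX_j^\top)$.
\end{itemize}

\subsection{Problem Setup}

\begin{definition}
An \emph{architecture} is a finite directed acyclic graph $G$ with an input $s$ and an output $t$, in which every vertex lies on a directed $s$--$t$ path and there is no edge $s\to t$. The other vertices are \emph{hidden}. We denote by $\Lambda$ the set of lengths of the $s$--$t$ paths, and put $\ell=\min\Lambda\ge2$ and $L=\max\Lambda$.
\end{definition}

Each vertex $v$ has a width $d_v$, and each edge $u\to v$ carries a matrix $W_{vu}\in\mathbb R^{d_v\times d_u}$. Let $w$ be the collection of these matrices, and define
\[
F_s=I,\qquad F_v=\sum_{u\to v}W_{vu}F_u,\qquad M(w)=F_t,\qquad \|w\|^2=\sum_{u\to v}\|W_{vu}\|_F^2 .
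\]
Thus $M(w)$ is the sum of the products of the weights along the $s$--$t$ paths. We assume $d_v\ge\min\{d_s,d_t\}$, although none of our lower bounds on $\|w\|^2$ uses this. For a target $M^\natural\ne0$ and $\lambda>0$, the objective is
\begin{equation}\label{eq:loss}
\|M^\natural-M(w)\|_F^2+\lambda\|w\|^2 .
\end{equation}
The \emph{representation cost} and the \emph{collapse threshold} are
\begin{equation}\label{eq:def}
R_G(M)=\min_{M(w)=M}\|w\|^2,\qquad
\tau_G(M^\natural)=\sup_{w\ne0}\frac{2\langle M^\natural,M(w)\rangle-\|M(w)\|_F^2}{\|w\|^2}.
\end{equation}
If $\lambda>\tau_G(M^\natural)$, then $w=0$ is the only minimizer of \eqref{eq:loss}. If $\lambda<\tau_G(M^\natural)$, then every minimizer has $M(w)\ne0$.

Throughout, $y=\sigma_1(M^\natural)$ and $g(u)=2u-u^2$. By (F2),
\begin{equation}\label{eq:vn}
2\langle M^\natural,M\rangle-\|M\|_F^2\le\sum_i\bigl(2y\sigma_i(M)-\sigma_i(M)^2\bigr)=y^2\sum_ig\bigl(\sigma_i(M)/y\bigr).
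\end{equation}
For a chain of length $k$, the threshold of \citet{kamber}, whose regularization parameter is $k\lambda$, reads
\begin{equation}\label{eq:chain}
\tau_k(y)=\sup_{\sigma>0}\frac{2y\sigma-\sigma^2}{k\sigma^{2/k}}=\kappa_k\,y^{2-2/k},\qquad
\kappa_2=1,\quad \kappa_k=\frac1{k-1}\Bigl(\frac{k-2}{k-1}\Bigr)^{1-2/k}\ \ (k\ge3).
\end{equation}
Since $g(1)=1$ and $g(u)\le\min\{1,2u\}\le(2u)^{2/k}$, we have
\begin{equation}\label{eq:kappa}
1\le k\kappa_k\le4^{1/k}.
\end{equation}
We compare $R_G$ and $\tau_G$ with their single-path counterparts
\[
P_\Lambda(M)=\sum_i\min_{k\in\Lambda}k\,\sigma_i(M)^{2/k},\qquad \tau_\Lambda(y)=\max_{k\in\Lambda}\tau_k(y).
\]
The map $M(w)$ need not be homogeneous. The following rescaling takes the place of homogeneity.

\begin{lemma}\label{lem:gauge}
Give each edge a number $\theta_{vu}>0$, and suppose that the product of these numbers along every $s$--$t$ path is at least $\rho>0$. Then, for every $w$, there is $w'$ with
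\[
M(w')=\sqrt\rho\,M(w),\qquad \|w'\|^2\le\sum_{u\to v}\theta_{vu}\|W_{vu}\|_F^2 .
\]
In particular, $\tau_G(\alpha M^\natural)/\tau_\ell(\alpha y)$ is nondecreasing in $\alpha>0$, and $\tau_G(\alpha M^\natural)/\tau_L(\alpha y)$ is nonincreasing.
\end{lemma}

\begin{proof}
Put $\pi_s=1$ and $\pi_t=\rho$. For hidden $v$, let $\pi_v$ be the least product along an $s$--$v$ path. Then $\pi_v\le\theta_{vu}\pi_u$ on every edge, so $W'_{vu}=(\pi_v/\pi_u)^{1/2}W_{vu}$ has both properties.

Now give all edges the same number $\theta$. We may take $\rho=\theta^k$, with $k=\ell$ if $\theta\ge1$ and $k=L$ if $\theta\le1$. By \eqref{eq:def}, $\tau_G(\theta^{k/2}M^\natural)\ge\theta^{k-1}\tau_G(M^\natural)$, while $\tau_k(\theta^{k/2}y)=\theta^{k-1}\tau_k(y)$.
\end{proof}

\section{Representation Cost and Collapse on an Arbitrary Graph}\label{sec:main}

\subsection{Deep Scalar Factorization}

We begin with the scalar networks that will turn out to be extremal. Let $D_{\ell,q}$ consist of $\ell-1$ blocks, each with $q$ ordered hidden vertices, and regard $\{s\}$ as block $0$. Each hidden vertex reads all of the preceding block and the earlier vertices of its own block. The output reads all of the last block. The path lengths are the consecutive integers $\ell,\dots,(\ell-1)q+1$.

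\begin{lemma}\label{lem:dense}
Let all widths be one, let $\xi>0$, and put $y=\xi^{(\ell-1)/2}$. Then
\[
\liminf_{q\to\infty}\tau_{D_{\ell,q}}(y)\ge\frac{y^2}{1+(\ell-1)\ln(1+\xi)} .
\]
\end{lemma}

\begin{proof}
At each vertex, choose the vector of incoming weights to be a positive multiple of the vector of values that the vertex reads. Give it squared norm $c=(1+\xi)^{1/q}-1$ at hidden vertices, and $1$ at $t$. Let $x_j$ be the sum of $F_v^2$ over block $j$. Each vertex of block $j$ multiplies the running sum of squares over blocks $j-1$ and $j$ by $1+c$. Hence $x_{j-1}+x_j=(1+c)^qx_{j-1}$, that is, $x_j=\xi x_{j-1}$. Therefore $M(w)=y$, and $\|w\|^2=1+(\ell-1)qc\to1+(\ell-1)\ln(1+\xi)$.
\end{proof}

For $\xi=1$, a large block transmits a unit signal at a cost close to $\ln2$, where a layer of a chain costs $1$.

\subsection{Deep Matrix Factorization}

For a chain, the singular values of the product are controlled by Horn's inequality in (F2). We first prove a substitute for an arbitrary architecture.

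Put $s$ in \emph{level} $0$, put $t$ in level $\ell$, and put a hidden vertex $v$ in level $\min\{\operatorname{dist}(s,v),\ell-1\}$. An edge raises the level by at most one, but it may also keep the level or lower it by any amount. Let $c_j$ be the squared norm of all weights entering level $j$, so that $\|w\|^2=c_1+\dots+c_\ell$.

\begin{lemma}\label{lem:det}
For every $w$, there are numbers $a_i\ge0$ and $\beta_{ji}\in[0,1)$, for $1\le j<\ell$, with
\[
\sum_ia_i=c_\ell,\qquad \sum_i\ln\frac1{1-\beta_{ji}}\le c_j,
\]
such that, for every $r\le\rank M(w)$,
\begin{equation}\label{eq:det}
\prod_{i\le r}\sigma_i(M(w))^2\le e^{c_1+\dots+c_{\ell-1}}\prod_{i\le r}\Bigl(a_i\prod_{j<\ell}\beta_{ji}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $m=\ell-1$. Let $A=(A_{jk})_{1\le j,k\le m}$ collect the weights between hidden vertices, with $A_{jk}$ leading from level $k$ to level $j$. For $1\le j\le\ell$, let $B_j$ collect the weights from level $j-1$ to level $j$. Since $G$ is acyclic, $A$ has zero diagonal and its principal submatrices are nilpotent. Hence every principal minor of $I-A$ equals one.

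\emph{Step 1: the numbers $a_i$ and $\beta_{ji}$.} For $j\le m$, define
\[
S_j=[\,I-A_{jj},\,-A_{j,j+1},\,\dots,\,-A_{jm}\,],\qquad H_j=B_jB_j^\top+S_jS_j^\top .
\]
Then $\det(S_jS_j^\top)\ge\det(I-A_{jj})^2=1$ and $\ln\det H_j\le\tr(H_j-I)=c_j$. Let $\beta_{j1}\ge\beta_{j2}\ge\cdots$ be the eigenvalues of $B_j^\top H_j^{-1}B_j$. They lie in $[0,1)$ because $S_jS_j^\top$ is positive definite, and
\[
\prod_i(1-\beta_{ji})=\frac{\det(S_jS_j^\top)}{\det H_j}\ge e^{-c_j}.
\]
Put $a_i=\sigma_i(B_\ell)^2$. None of these numbers depends on $r$.

\emph{Step 2: a bordered matrix.} Let $U$ and $V$ hold the first $r$ left and right singular vectors of $M=M(w)$. Put $\hat B_1=B_1V$ and $\hat B_\ell=U^\top B_\ell$, and put $\hat B_j=B_j$ otherwise. Let $N$ be the square matrix with block columns $0,\dots,m$ and block rows
\[
N_j=[\,0,\dots,0,\,-\hat B_j,\,S_j\,]\quad(1\le j\le m),\qquad N_\ell=[\,0,\dots,0,\,-\hat B_\ell\,],
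\]
where $\hat B_j$ is in block column $j-1$. Block rows and columns $1,\dots,m$ form $I-A$, whose Schur complement in $N$ is $-U^\top MV$. Thus $|\det N|=\prod_{i\le r}\sigma_i(M)>0$.

\emph{Step 3: a change of columns.} For $0\le j\le m$, let $K_j$ be the matrix with $r$ columns and blocks $0,\dots,m$ defined as follows. Block $0$ is $I_r$, the blocks after $j$ vanish, and $N_1K_j,\dots,N_jK_j$ vanish. Such a matrix exists because the leading principal submatrices of $I-A$ are invertible. It holds the activations of the network truncated after level $j$.

Let $Y_j$ be block $j$ of $K_j$. The product $NK_j$ vanishes outside block row $j+1$, where it equals $-\hat B_{j+1}Y_j$. Since $NK_j$ has rank $r$, so does $Y_j$. Put $Q_j=Y_j(Y_j^\top Y_j)^{-1/2}$, and complete it to an orthogonal matrix $[Q_j,O_j]$.

Let $Z$ be the matrix whose block column $j$ consists of the $r$ columns of $K_j(Y_j^\top Y_j)^{-1/2}$, followed by the columns of $O_j$ placed in block $j$ and padded with zeros. It is block triangular with orthogonal diagonal blocks, so $|\det Z|=1$. The first $r$ columns of block column $j-1$ of $NZ$ vanish outside block row $j$, where they equal $-C_j$ with $C_j=\hat B_jQ_{j-1}$. The remaining columns of $NZ$ together form $NO$, where $O$ has orthonormal columns.

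\emph{Step 4: Fischer's inequality.} Multiply the first $r$ columns of every block column of $NZ$ by $\rho>0$. By (F5),
\[
\rho^{2r\ell}(\det N)^2\le\prod_{j=1}^\ell\det\bigl(\rho^2C_jC_j^\top+N_jOO^\top N_j^\top\bigr).
\]
For $j\le m$, we have $N_jOO^\top N_j^\top\preceq N_jN_j^\top\preceq H_j$. Hence the $j$th factor is at most $\det H_j\cdot\det(I_r+\rho^2C_j^\top H_j^{-1}C_j)$. The last factor is an $r\times r$ determinant. Dividing by $\rho^{2r\ell}$ and letting $\rho\to\infty$ gives
\[
(\det N)^2\le(\det C_\ell)^2\prod_{j\le m}\det H_j\cdot\det(C_j^\top H_j^{-1}C_j).
\]
For $j\le m$, the matrix $C_j$ is $B_j$ times a matrix with $r$ orthonormal columns. By eigenvalue interlacing, $\det(C_j^\top H_j^{-1}C_j)\le\prod_{i\le r}\beta_{ji}$. Likewise, $(\det C_\ell)^2\le\prod_{i\le r}a_i$. Together with $\det H_j\le e^{c_j}$, this proves \eqref{eq:det}.
\end{proof}

Next, we bound $\|w\|^2$ from below by sums over singular values. Let $\chi=\max\{\chi_1,\chi_2\}$, where
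\[
\chi_1(x)=\frac x2+\ell\ln2+\frac{1-\ln2}2,\qquad
\chi_2(x)=\begin{cases}\frac\ell2(2e^x)^{1/\ell},&x\le-\ln2,\\[2pt] \frac12(\ell+\ln2+x),&x\ge-\ln2,\end{cases}
\]
and let
\[
\psi(x)=\max_{0<\mu\le1}\mu(1+x-2\ln\mu)=\begin{cases}2e^{(x-1)/2},&x\le1,\\ 1+x,&x\ge1.\end{cases}
\]
These functions are convex and nondecreasing, and $\chi$ is $\frac12$-Lipschitz.

\begin{lemma}\label{lem:sums}
For every $w$, the singular values $\sigma_i=\sigma_i(M(w))$ satisfy
\begin{itemize}
\item[(a)] $\frac\ell2\sum_i\min\{1,\sigma_i\}^{2/\ell}\le\sum_i\chi(\ln\sigma_i^2)\le\|w\|^2$;
\item[(b)] $L\sum_i(\sigma_i^{2/L}-1)_+\le\|w\|^2$;
\item[(c)] $\sum_i\psi(\ln\sigma_i^2)\le\|w\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first inequality follows from the definition of $\chi_2$. For the second, take the numbers of Lemma~\ref{lem:det}. For $i\le\rank M(w)$, put
\[
z_i=\ln a_i+\sum_{j<\ell}\ln\beta_{ji},\qquad b_{ji}=\ln\frac1{1-\beta_{ji}} .
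\]
We have $2a_i\ge1+\ln(2a_i)$, and $b_{ji}\ge\ln(4\beta_{ji})$ because $\beta(1-\beta)\le\frac14$. These give $a_i+\frac12\sum_jb_{ji}\ge\chi_1(z_i)$. Also $b_{ji}\ge\beta_{ji}$, so the AM--GM inequality gives $a_i+\frac12\sum_jb_{ji}\ge\frac\ell2(2e^{z_i})^{1/\ell}\ge\chi_2(z_i)$. With $c=c_1+\dots+c_{\ell-1}$, we obtain $\sum_i\chi(z_i)\le c_\ell+c/2$. By \eqref{eq:det}, (F3), and the Lipschitz bound,
\[
\sum_i\chi(\ln\sigma_i^2)\le\chi(z_1+c)+\sum_{i>1}\chi(z_i)\le\frac c2+\sum_i\chi(z_i)\le\|w\|^2 .
\]

(b) Let the \emph{depth} of $v$ be the length of the longest $s$--$v$ path. Only $t$ has depth $L$. Let $\Phi_j$ stack the matrices $F_v$ of depth at most $j$, and let $W_j$ collect the weights entering depth $j$. Then $\Phi_j$ consists of $\Phi_{j-1}$ and $W_j\Phi_{j-1}$. Put $T_j=\Phi_j^\top\Phi_j\succeq I$. Since $\Phi_{j-1}T_{j-1}^{-1/2}$ has orthonormal columns,
\begin{equation}\label{eq:step}
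\|T_j^{1/2}T_{j-1}^{-1/2}\|_F^2=d_s+\|W_j\Phi_{j-1}T_{j-1}^{-1/2}\|_F^2\le d_s+\|W_j\|_F^2 .
\end{equation}
The product of the $L$ matrices on the left is $T_L^{1/2}$, so (F1) gives $L\tr(T_L^{1/L}-I)\le\|w\|^2$. The claim follows from $T_L\succeq I+M(w)^\top M(w)$.

(c) Let $F$ stack the hidden $F_v$, and let $C$ collect the weights entering $t$. Then $M(w)=CF$ and $T_{L-1}=I+F^\top F$. By \eqref{eq:step} and the inequality $\ln\det X\le\tr(X-I)$ for positive definite $X$, we have $\ln\det T_{L-1}\le\sum_{j<L}\|W_j\|_F^2$. Hence
\[
\sum_i\sigma_i(C)^2+\sum_i\ln\bigl(1+\sigma_i(F)^2\bigr)\le\|w\|^2 .
\]
For $a,\xi>0$ and $0<\mu\le1$, we have $a\ge\mu(1+\ln(a/\mu))$ and $1+\xi\ge(1-\mu)+\mu(\xi/\mu)\ge(\xi/\mu)^\mu$. Thus $a+\ln(1+\xi)\ge\psi(\ln(a\xi))$. Now apply (F2) and (F3) to $CF$.
\end{proof}

Lemma~\ref{lem:sums} involves only the shortest and the longest path. The next theorem takes every path length into account.

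\begin{theorem}\label{thm:cost}
For every architecture $G$ and every $M\in\mathbb R^{d_t\times d_s}$,
\[
\frac1{30}\,P_\Lambda(M)\le R_G(M)\le P_\Lambda(M).
\]
If $\sigma_1(M)\le1$, then $P_\Lambda(M)=\ell\sum_i\sigma_i(M)^{2/\ell}$, and $30$ can be replaced by $2$.
\end{theorem}

\begin{proof}
For the upper bound, write $M=\sum_i\sigma_iu_iv_i^\top$. For each $i$, choose a path whose length $k$ minimizes $k\sigma_i^{2/k}$. Send the input direction $v_i$ to the output direction $u_i$ through coordinate $i$ of the hidden vertices of this path, with all $k$ weights equal to $\sigma_i^{1/k}$. Different indices use different hidden coordinates, so the result is $M$, at cost $P_\Lambda(M)$.

The last assertion follows from Lemma~\ref{lem:sums}(a), since $k\sigma^{2/k}$ increases with $k$ when $\sigma\le1$. It remains to prove $P_\Lambda(M(w))\le30\|w\|^2$ for every $w$.

\emph{Step 1: no large gaps.} Suppose that neighboring elements of $\Lambda$ have ratio at most $10$. We claim that
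\begin{equation}\label{eq:nogap}
\min_{k\in\Lambda}k\sigma^{2/k}\le\ell\min\{1,\sigma\}^{2/\ell}+5.2\,L(\sigma^{2/L}-1)_+ .
\end{equation}
Put $x=\ln\sigma^2$, and note that $L(\sigma^{2/L}-1)\ge x$.
\begin{itemize}
\item If $x\le\ell$, take $k=\ell$, and use $\ell e^{x/\ell}\le\ell+(e-1)x$ when $x\ge0$.
\item If $x\ge L$, take $k=L$, and use $e^{x/L}\le2(e^{x/L}-1)$.
\item If $\ell\le x\le L$, some $k\in\Lambda$ lies in $[0.4x,4x]$. The function $ue^{1/u}$ is convex, so $ke^{x/k}\le x\max\{0.4e^{2.5},4e^{0.25}\}<5.2x$.
\end{itemize}
By \eqref{eq:nogap} and Lemma~\ref{lem:sums}(a,b), we get $P_\Lambda(M(w))\le7.2\|w\|^2$ in this case.

\emph{Step 2: the structure forced by large gaps.} In general, cut $\Lambda$ wherever neighboring elements have ratio greater than $10$. This gives groups $\Lambda_1,\Lambda_2,\dots$ in increasing order. Put $L_a=\max\Lambda_a$. Let the \emph{class} of a vertex be the least $a$ such that it lies on an $s$--$t$ path of length at most $L_a$. Let the class $\cl(uv)$ of an edge be the larger of the classes of its endpoints.

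Consider a directed path of length $p$ whose two endpoints have class at most $b$. Adding at most $L_b$ edges at each end extends it to an $s$--$t$ path, whose length is either at most $L_b$ or greater than $10L_b$. Therefore,
\begin{equation}\label{eq:alt}
\text{either $p\le L_b$ and all its vertices have class at most $b$, or $p>8L_b$.}
\end{equation}
Fix an $s$--$t$ path $\gamma$ of length $k\in\Lambda_a$. A \emph{$b$-run} is a maximal subpath of $\gamma$, possibly a single vertex, all of whose vertices have class at most $b$. A $b$-run has length at most $L_b$, since a piece of length $L_b+1$ would violate \eqref{eq:alt}. In particular, the largest class on $\gamma$ is exactly $a$.

Also by \eqref{eq:alt}, successive $b$-runs are separated by more than $8L_b$ edges. So, if $p\ge10L_b$, a subpath of length at most $p$ contains at most $1+p/(8L_b)\le0.225\,p/L_b$ of the $b$-runs. Let $n_b$ be the number of $b$-runs. Applying this count to $\gamma$, and then to each $(b+1)$-run, gives
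\[
L_{a-1}n_{a-1}\le0.225\,k\quad(a\ge2),\qquad L_bn_b\le0.225\,L_{b+1}n_{b+1}\quad(b<a-1).
\]
Thus, for $b<a$, at most $L_bn_b\le0.225^{a-b}k$ edges of $\gamma$ have class at most $b$. Summing over $b<a$ yields
\begin{equation}\label{eq:rare}
\sum_{uv\in\gamma}\bigl(a-\cl(uv)\bigr)\le\frac{0.225}{0.775}\,k<0.3\,k .
\end{equation}

\emph{Step 3: separating the groups.} Write $M(w)=\sum_aM_a$, where $M_a$ is the sum over the paths with length in $\Lambda_a$. By Step 2, these are the paths whose largest class is $a$.

We realize $M_a$ on an architecture $G_a$ with vertices $(v,0)$ and $(v,1)$. The second coordinate records whether an edge of class $a$ has been used. For $i=0,1$, an edge $u\to v$ of class less than $a$ gives an edge $(u,i)\to(v,i)$, and an edge of class $a$ gives an edge $(u,i)\to(v,1)$. Both copies carry $W_{vu}$. The input is $(s,0)$, the output is $(t,1)$, and vertices on no path between them are deleted. Then $G_a$ computes $M_a$, and its set of path lengths is $\Lambda_a$.

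Apply Lemma~\ref{lem:gauge} to $G_a$ with $\theta_{vu}=4^{0.3-(a-\cl(uv))}$. By \eqref{eq:rare}, we may take $\rho=1$. Step 1 then gives
\[
P_\Lambda(M_a)\le P_{\Lambda_a}(M_a)\le7.2\cdot2\sum_{\cl(uv)\le a}4^{0.3-(a-\cl(uv))}\|W_{vu}\|_F^2 .
\]
The function $\min_{k\in\Lambda}k\sigma^{2/k}$ is concave in $\sigma$ because $\ell\ge2$. By (F4) and a geometric series,
\[
P_\Lambda(M(w))\le\sum_aP_\Lambda(M_a)\le14.4\cdot4^{0.3}\cdot\tfrac43\,\|w\|^2\le30\|w\|^2 .\qedhere
\]
\end{proof}

\begin{remark}
Lemma~\ref{lem:sums}(a) also gives $R_G(M)\ge\ell\ln2\cdot\rank M+\sum_i\ln\sigma_i(M)$. Hence, for a fixed $M$ and any sequence of architectures with $\ell\to\infty$, all limit points of $R_G(M)/\ell$ lie between $\ln2\cdot\rank M$ and $\rank M$. The low-rank bias of depth therefore persists as long as the shortest path is long.
\end{remark}

\subsection{Collapse of the Minimizer to Zero}

\begin{theorem}\label{thm:collapse}
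For every architecture $G$ and every target $M^\natural$ of spectral norm $y>0$,
\[
\tau_\Lambda(y)\le\tau_G(M^\natural)\le30\,\tau_\Lambda(y).
\]
Furthermore:
\begin{itemize}
\item[(i)] If $y\le1$, then $\tau_\Lambda(y)=\tau_\ell(y)$ and $\tau_G(M^\natural)\le\tau_\ell(y)/\ln2$.
\item[(ii)] For every $y$, $\tau_G(M^\natural)\le e\max_{\ell\le k\le L}\tau_k(y)$. In particular, $\tau_G(M^\natural)\le e\,\tau_\Lambda(y)$ if the path lengths are consecutive.
\end{itemize}
Neither $1/\ln2$ nor $e$ can be replaced by a smaller constant, even for scalar targets and consecutive path lengths.
\end{theorem}

\begin{proof}
For the lower bound, send a multiple of the leading rank-one component of $M^\natural$ along a path of length $k$, and use \eqref{eq:chain}. For the upper bound, \eqref{eq:chain} gives $2y\sigma-\sigma^2\le\tau_\Lambda(y)\min_{k\in\Lambda}k\sigma^{2/k}$. Combine this with \eqref{eq:vn} and Theorem~\ref{thm:cost}.

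(i) The supremum in \eqref{eq:chain} may be restricted to $\sigma\le y\le1$, where $k\sigma^{2/k}$ increases with $k$. Hence $\tau_\Lambda(y)=\tau_\ell(y)$. By Lemma~\ref{lem:gauge}, it suffices to prove the upper bound for $y=1$. Lemma~\ref{lem:calc}(a) in the appendix states that $g(\sigma)\ln2\le\kappa_\ell\,\chi(\ln\sigma^2)$. By Lemma~\ref{lem:sums}(a), the right side of \eqref{eq:vn} is therefore at most $\kappa_\ell\|w\|^2/\ln2$.

(ii) Put $x=\ln y^2$. For $x\ge4$, Lemma~\ref{lem:calc}(b) with $u=\sigma/y$ gives $2y\sigma-\sigma^2\le y^2\psi(\ln\sigma^2)/(x+0.4)$. For $x\le4$, its case $x=4$ gives
\[
2y\sigma-\sigma^2\le ye^{-2}(2e^2\sigma-\sigma^2)\le\frac{e^2y}{4.4}\,\psi(\ln\sigma^2).
\]
By \eqref{eq:vn} and Lemma~\ref{lem:sums}(c), every architecture satisfies
\begin{equation}\label{eq:universal}
\tau_G(M^\natural)\le\frac{y^2}{x+0.4}\quad(x\ge4),\qquad \tau_G(M^\natural)\le1.7\,y\quad(x\le4).
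\end{equation}
We claim that $\tau_G(M^\natural)\le e\,\tau_k(y)$ whenever $k\ge2$ is an integer with $k\le x\le k+1$. For $k=2$, we have $e\tau_2(y)=ey$. For $k=3$, we have $e\tau_3(y)\ge e^{3/2}2^{-4/3}y>1.7y$. For $k\ge4$, put $\delta=x-k\in[0,1]$. By \eqref{eq:kappa}, $e\tau_k(y)\ge y^2/(ke^{\delta/k})$, and
\[
ke^{\delta/k}-x=k\bigl(e^{\delta/k}-1-\delta/k\bigr)\le4e^{1/4}-5<0.4 .
\]
In each case, the claim follows from \eqref{eq:universal}. If $\ell\le x\le L$, take $k=\lfloor x\rfloor$. If $x<\ell$, scale the target up until $x=\ell$, take $k=\ell$, and apply Lemma~\ref{lem:gauge}. If $x>L$, scale it down until $x=L$ and argue in the same way with $k=L$.

\emph{Optimality.} Take $\xi=1$ in Lemma~\ref{lem:dense}. By \eqref{eq:kappa},
\[
\liminf_{q\to\infty}\frac{\tau_{D_{\ell,q}}(1)}{\tau_\ell(1)}\ge\frac{4^{-1/\ell}\,\ell}{1+(\ell-1)\ln2},
\]
and the right side tends to $1/\ln2$ as $\ell\to\infty$. Next, take $\ell=2$ and $\xi=y^2$ with $y>2$. By \eqref{eq:kappa}, every $k$ satisfies $\tau_k(y)\le y^2k^{-1}(y^2/4)^{-1/k}\le y^2/(e\ln(y^2/4))$. Hence
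\[
\liminf_{q\to\infty}\frac{\tau_{D_{2,q}}(y)}{\sup_k\tau_k(y)}\ge\frac{e\ln(y^2/4)}{1+\ln(1+y^2)},
\]
and the right side tends to $e$ as $y\to\infty$.
\end{proof}

\subsection{Failure of the Exact Reduction to Scalars}

By Theorems~\ref{thm:cost} and~\ref{thm:collapse}, the singular values can be treated one at a time up to a constant factor. We now show that this cannot be done exactly, even if the scalar problem is solved on the whole graph.

\begin{theorem}\label{thm:square}
There is an architecture $G$ with $27$ vertices such that, for $d_s=d_t=4$ and any hidden widths of at least $4$, the matrix $J=\operatorname{diag}(1,0,0,0)$ satisfies
\[
\tau_G(I_4)>\tau_G(J)\qquad\text{and}\qquad R_G(\sigma I_4)<4R_G(\sigma J)\quad\text{for every }\sigma>0 .
\]
\end{theorem}

\begin{proof}
We use the magic square of \citet{mermin} and \citet{peres}. Number the three rows and three columns of a $3\times3$ grid as lines $1,\dots,6$. Let $\mathcal A_j$ be the set of the four ways to fill line $j$ with signs whose product is $+1$ if $j\le5$, and $-1$ if $j=6$. Two fillings \emph{conflict} if they disagree in a shared cell. Any choice of one filling for each line contains a conflict. Otherwise, the product of all nine signs would be $+1$ by rows and $-1$ by columns.

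The vertices of $G$ are $s$, $t$, a vertex $h$, and the $24$ fillings. There are edges $s\to v\to h\to t$ for every filling $v$. There is also an edge $u\to v$ whenever $u\in\mathcal A_i$, $v\in\mathcal A_j$, $i<j$, and $u,v$ do not conflict. For $\sigma,\xi>0$, put
\[
\Gamma(\sigma,\xi)=6\bigl((1+\xi)^{1/6}-1\bigr)+2\sigma/\sqrt\xi .
\]

\emph{Four directions cost at most $4\Gamma$.} Let $X=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$ and $Z=\bigl(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\bigr)$, and fill the grid with the real symmetric involutions
\[
\begin{matrix}
X\otimes I&I\otimes X&X\otimes X\\
I\otimes Z&Z\otimes I&Z\otimes Z\\
X\otimes Z&Z\otimes X&XZ\otimes ZX .
\end{matrix}
\]
The matrices of each line commute. Their product is $I$, except in the last column, where it is $-I$. For $v\in\mathcal A_j$, let $E_v$ be the orthogonal projection onto the joint eigenspace of line $j$ with eigenvalues $v$. Then $\sum_{v\in\mathcal A_j}E_v=I$, and $E_vE_u=0$ whenever $u$ and $v$ conflict.

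Put $\theta=(1+\xi)^{1/6}$ and $\alpha_j=(\theta^j-\theta^{j-1})^{1/2}$ for $j\ge1$. Put $\mathcal A_0=\{s\}$, $E_s=I$, and $\alpha_0=1$. Using four coordinates at each vertex, define
\[
W_{vu}=\alpha_i\alpha_j\theta^{1-j}E_vE_u\qquad(u\in\mathcal A_i,\ v\in\mathcal A_j,\ 0\le i<j).
\]
This matrix vanishes whenever the edge $u\to v$ is absent. Since $\sum_{i<j}\alpha_i^2=\theta^{j-1}$, induction gives $F_v=\alpha_jE_v$, and the weights entering $\mathcal A_j$ have squared norm $4(\theta-1)$. With $\mu=\sigma/\sqrt\xi$, put $W_{hv}=\sqrt{\mu/\xi}\,F_v$ and $W_{th}=\sqrt\mu\,I$. Then $M(w)=\sigma I_4$, and the weights entering $h$ and $t$ cost $4\mu$ each. Therefore
\begin{equation}\label{eq:four}
R_G(\sigma I_4)\le4\Gamma(\sigma,\xi)\qquad\text{for all }\sigma,\xi>0 .
\end{equation}

\emph{One direction costs more than $\Gamma$.} Let $e_1$ be the first basis vector, and take any $w$ with $\sigma=\|M(w)e_1\|>0$. Put $x_v=\|F_ve_1\|^2$, and let $\omega_v$ be the squared norm of the weights entering $v$. By the Cauchy--Schwarz inequality, $x_v\le\omega_v\sum_{u\to v}x_u$. Let $z_j$ be the sum of $x_v$ over $\mathcal A_0\cup\dots\cup\mathcal A_j$, and put $\xi=z_6-1>0$. Then $\sigma^2\le\omega_t\omega_h\xi$, so $\omega_h+\omega_t\ge2\sigma/\sqrt\xi$. Moreover,
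\[
\sum_{j=1}^6\sum_{v\in\mathcal A_j}\omega_v\ge\sum_{j=1}^6\Bigl(\frac{z_j}{z_{j-1}}-1\Bigr)\ge6\bigl((1+\xi)^{1/6}-1\bigr).
\]
Equality in the second step forces $z_j>z_{j-1}$ for every $j$. In that case, every $\mathcal A_j$ contains a vertex with $x_v>0$, and two of these six vertices conflict, say $u\in\mathcal A_i$ and $v\in\mathcal A_j$ with $i<j$. Then $\omega_v\ge x_v/(z_{j-1}-x_u)>x_v/z_{j-1}$, so the first step is strict. Combining this with \eqref{eq:four}, we obtain
\begin{equation}\label{eq:one}
\|w\|^2>\Gamma(\sigma,\xi)\ge\tfrac14R_G(\sigma I_4).
\end{equation}
Applying \eqref{eq:one} to a $w$ that attains $R_G(\sigma J)$ proves the second claim.

For the target $J$, the ratio in \eqref{eq:def} is positive somewhere and is at most $\|w\|^{-2}$. It tends to zero as $w\to0$, because $\ell=3$. Hence its supremum is attained at some $w$. The numerator there is positive and at most $g(\sigma)$, where $\sigma=\|M(w)e_1\|$. By \eqref{eq:one},
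\[
\tau_G(J)\le\frac{g(\sigma)}{\|w\|^2}<\frac{4g(\sigma)}{R_G(\sigma I_4)}\le\tau_G(I_4).\qedhere
\]
\end{proof}

\begin{remark}
The threshold is unchanged by orthogonal transformations of the input and the output. So, for $\tau_G(J)<\lambda<\tau_G(I_4)$, every rank-one target of norm one collapses, while $I_4$ does not. The effect is not confined to repeated singular values. The function $\tau_G$ is finite and convex, hence continuous, so every target close enough to $I_4$ survives while each of its rank-one components collapses.
\end{remark}

\section{Discussion}\label{sec:discussion}

Lemma~\ref{lem:det} descends from the resolvent bound of \citet{carleman}. For a nilpotent matrix $A$, it reads $\sigma_1((I-A)^{-1})^2\le\exp(1+\|A\|_F^2)$, and it is proved by applying Hadamard's inequality to a bordered determinant. That argument does not see the path lengths. The change of columns in Step 3 of our proof adds the information that $r$ independent signals must cross every one of the $\ell$ levels.

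At width one, the least cost of prescribed activations is $\sum_{v\ne s}F_v^2/\sum_{u\to v}F_u^2$. Such expressions are the graphic sums of \citet{sadov22}. The quantity $q(2^{1/q}-1)\to\ln2$ in the proof of Lemma~\ref{lem:dense} already appears in the lower bound of \citet{sadov15} for scalar cyclic sums of Diananda type.

The representation cost involves no loss function, so Theorem~\ref{thm:cost} applies with any data and any loss. As in \citet{jacot}, the lower bounds also extend to the Jacobians of nonlinear networks. Suppose that the hidden vertices apply coordinatewise activations whose slopes lie in $[-1,1]$. At an input where all of them are differentiable, the Jacobian is $M(w')$ with $W'_{vu}=D_vW_{vu}$ for diagonal contractions $D_v$. Hence the Jacobian has $P_\Lambda$ at most $30\|w\|^2$.

We have not determined the best constant in Theorem~\ref{thm:cost}; our results place it between $e$ and $30$. We also do not know whether $\tau_G(M^\natural)\le e\,\tau_\Lambda(y)$ always holds when $\Lambda$ has gaps. Fixed identity skips, which carry no penalty, are outside our model.

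\section{Conclusion}\label{sec:conclusion}

We showed that the regularizer induced by weight decay on any directed acyclic graph is determined, up to an absolute constant, by the set of path lengths. Trainable skip connections can therefore delay the collapse only by a bounded factor relative to the best single path. The optimal factor is $1/\ln2$ for targets of norm at most one, and $e$ for consecutive path lengths. Within these bounds, the singular values can interact, and several directions can survive together at a weight decay that none survives alone.

\appendix
\section{Two Scalar Inequalities}

\begin{lemma}\label{lem:calc}
(a) For every integer $\ell\ge2$ and every $\sigma>0$, we have $g(\sigma)\ln2\le\kappa_\ell\,\chi(\ln\sigma^2)$.

(b) For every $x\ge4$ and $u>0$, we have $(x+0.4)\,g(u)\le\psi(x+2\ln u)$.
\end{lemma}

\begin{proof}
(a) First suppose that $\sigma\ge2^{-\ell/2}$, and put $z=\min\{1,\sigma\}^{2/\ell}\in[\frac12,1]$. By \eqref{eq:chain} and $g\le g(1)$, we have $g(\sigma)\le\kappa_\ell\ell z$. Moreover,
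\[
\chi_1(\ln\sigma^2)\ge\ell\bigl(\tfrac12\ln z+\ln2\bigr)\ge\ell z\ln2 .
\]
The last step holds because the logarithm is concave and there is equality at $z=\frac12$ and $z=1$.

Now suppose that $\sigma\le2^{-\ell/2}$. Then $\chi_2(\ln\sigma^2)=\frac\ell2(2\sigma^2)^{1/\ell}$, so it suffices that
\begin{equation}\label{eq:small}
\sigma^{1-2/\ell}(2-\sigma)\le\frac{2^{1/\ell}\ell\kappa_\ell}{2\ln2}.
\end{equation}
For $\ell\ge3$, the left side increases on $[0,\frac12]$.
\begin{itemize}
\item For $\ell=2$, the left side is at most $2$, and the right side exceeds $2.04$.
\item For $\ell=4$, the left side is at most $0.875$, and the right side exceeds $0.93$.
\item For $\ell\ge5$, the left side is at most $2^{2-\ell/2}<0.71$. By \eqref{eq:kappa}, the right side exceeds $1/(2\ln2)>0.72$.
\item For $\ell=3$ and $\sigma\le0.216$, the left side is at most $1.0704$, and the right side is $3/(4\ln2)>1.08$.
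\end{itemize}
For $\ell=3$ and $\sigma\ge0.216$, we use $\chi_1$ instead. Let $f(\sigma)=\kappa_3\chi_1(\ln\sigma^2)-g(\sigma)\ln2$, where $\kappa_3=2^{-4/3}$. Then $\sigma f'(\sigma)=\kappa_3-2\sigma(1-\sigma)\ln2\ge\kappa_3-\frac12\ln2>0$, and $f(0.216)>0.277-0.268>0$.

(b) The derivative of the right side in $x$ is $\min\{ue^{(x-1)/2},1\}\ge\min\{2u,1\}\ge g(u)$. Hence it suffices to treat $x=4$. If $u\le e^{-3/2}$, the right side is $2e^{3/2}u\ge8.8u\ge4.4\,g(u)$. If $u\ge e^{-3/2}$, the right side is $5+2\ln u$. The function $4g(u)-2\ln u$ has derivative $-2(2u-1)^2/u\le0$, so on this range it is at most $4g(e^{-3/2})+3<4.6$. Since $g\le1$, we get $4.4\,g(u)\le4g(u)+0.4\le5+2\ln u$.
\end{proof}

\end{document}
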